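# On the Damping Needed by Newton's Method in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On a non-convex loss, Newton's method is normally damped until the Hessian is positive definite, and the existing guarantees for wide networks rely on this. We study how much of this damping is needed. Let the damping be a generic fraction $\kappa<1$ of the magnitude of the most negative eigenvalue. For networks of width $n$ and any depth, with Gaussian initialization, one full Newton step takes the squared loss to $o(1)$ if $\kappa>1/2$. The step agrees asymptotically with the Gauss–Newton step if $\kappa>1/\sqrt2$. Both statements hold although polynomially many negative eigenvalues remain.

For one hidden layer, we prove that both constants are sharp: below $1/\sqrt2$, the loss after one step is $n^{1-4\kappa^2+o(1)}$. Above $1/2$, the whole iteration converges doubly exponentially to a global minimum, while inverting an indefinite matrix at every step.

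## 1 Introduction

Negative curvature is the standard objection to training neural networks by Newton's method (Dauphin et al., 2014). One remedy keeps only the Gauss–Newton part $G$ of the Hessian $\mathcal H=G+H$ (Martens, 2010). Another adds a multiple $\lambda$ of the identity, with $\lambda\ge|\lambda_{\min}(\mathcal H)|$. This rule goes back to Goldfeld et al. (1966), and trust-region and cubic-regularized steps also obey it (Moré & Sorensen, 1983; Nesterov & Polyak, 2006).

Both remedies have been analyzed at large width. Gauss–Newton methods converge globally (Zhang et al., 2019; Cai et al., 2019), and Best McKay et al. (2026) give a function-space account of their advantage over Newton's method. For the exact Hessian, the closest results are those of Riedl et al. (2026a), who prove convergence of regularized Newton training and find its kernel limit, and their extension to physics-informed networks (2026b). A key step in that analysis is an operator-norm bound on $H$ that keeps the regularized Hessian positive definite. This leaves open whether definiteness is needed, and at what level of damping the method breaks down.

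Our approach comes from Littwin & Wolf (2020). They measure $H$ along the gradient instead of in operator norm, and use the sign symmetry of the initial weights to show that the two are nearly orthogonal in wide linear networks. Their subject is the curvature met by gradient descent. We apply the idea to the inverse of the damped Hessian, where an eigenvalue close to $-\lambda$ does harm only to the extent that its eigenvector overlaps with the gradients.

We prove that half of the classical damping suffices for the first step at every depth. For one hidden layer, we show that one half is the exact threshold, and we follow the iteration to convergence.

### 1.1 Terminology

The inputs $x_1,\dots,x_N$ are the columns of $X\in\mathbb R^{d\times N}$. They are nonzero, pairwise non-parallel, and span $\mathbb R^d$. The labels $y\in\mathbb R^N$ are arbitrary. The activation $\phi$ is real analytic, and $\phi'$, $\phi''$ and $\phi(z)-\max(z,0)$ are bounded. Softplus, GELU and SiLU qualify. A network with $L$ hidden layers of width $n$ and a scalar output is given by
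$$h^0=X,\qquad z^l=W^lh^{l-1},\qquad h^l=n^{-1/2}\phi(z^l),\qquad f=W^{L+1}h^L .$$
The weights $\theta$ are initialized i.i.d. $\mathcal N(0,1)$. With residual $r=f-y\in\mathbb R^N$, loss $\mathcal L=\frac12\|r\|^2$ and Jacobian $J=\partial f/\partial\theta$, we have
$$g=J^\top r,\qquad G=J^\top J,\qquad H=\sum_s r_s\nabla^2f(x_s).$$
We study the iteration
$$\theta_{k+1}=\theta_k-(\mathcal H_k+\lambda_k)^{-1}g_k,\qquad \lambda_k=\kappa_k\,|\lambda_{\min}(\mathcal H_k)|, \tag{1}$$
stopped if the loss reaches zero. The $\kappa_k$ are independent and uniform on a fixed interval $[\kappa_-,\kappa_+]\subset(0,1)$, whose length is positive but may be arbitrarily small. This randomization avoids accidental singularity.

We write $\kappa=\kappa_0$. The step at the current point is $\delta$, and the Gauss–Newton step is $\delta^{GN}=-J^\top(JJ^\top)^{-1}r$. The subscripts $k,0,1$ index iterations, $s$ indexes samples, and $i$ indexes neurons.

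The data and depth are fixed, $n\to\infty$, and $\ell=\sqrt{2\log n}$. Constants $c,C$ do not depend on $n$. "W.h.p." means with probability tending to one. We write $A\le n^{\alpha+o(1)}$ if $A\le n^{\alpha+\epsilon}$ w.h.p. for every $\epsilon>0$, and similarly for $\ge$ and $=$. It suffices to prove such bounds with $\kappa_-$ or $\kappa_+$ in place of $\kappa$, since we can condition on $\kappa$ lying in one of finitely many short subintervals.

## 2 Observations

Three elementary facts organize the analysis. First, $H$ affects the step only through the action of one matrix on the $N$ sample gradients. Put $T=\lambda(H+\lambda)^{-1}$ and $M=JTJ^\top$. Since $(\mathcal H+\lambda)TJ^\top=J^\top(M+\lambda)$,
$$\delta=-TJ^\top\omega,\qquad \omega=(M+\lambda)^{-1}r,\qquad r+J\delta=\lambda\omega. \tag{2}$$
When $\lambda_{\min}(\mathcal H)\ne0$, these inverses exist almost surely, because $\lambda$ has a density and $\det(\mathcal H+\lambda)=\det(H+\lambda)\det(I+M/\lambda)$. The step resembles $\delta^{GN}$ when $\lambda$ is small and $TJ^\top\approx J^\top$. This does not require $T\approx I$.

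Second, small denominators cost only logarithmic factors.

**Lemma 1.** *Let $t$ be uniform on $[\kappa_-\tau,\kappa_+\tau]$, with $\tau>0$. Fix at most $Cn$ real numbers $\mu_j$ and weights $p_j\ge0$. Then $P(|\mu_j+t|\le u\tau)\le Cu$, and with probability at least $1-C/\log n$,*
$$\sum_j \frac{p_j\,t}{|\mu_j+t|}\le \log^2 n\sum_j p_j .$$

*Proof.* The density of $t$ is at most $C/\tau$, which gives the first claim. With probability $1-C/n$, all denominators exceed $\tau/n^2$. On that event, each $t/|\mu_j+t|$ has expectation at most $C\log n$. Apply Markov's inequality. ∎

Third, the functions $1,\phi'(w\cdot x_1),\dots,\phi'(w\cdot x_N)$ of $w$ are linearly independent. Indeed, averaging a linear relation along a long ray replaces $\phi'(w\cdot x_s)$ by $\mathbf 1\{w\cdot x_s>0\}$, and crossing the hyperplanes $x_s^\perp$ one at a time shows that each coefficient vanishes. Hence $\psi_r(w)=\sum_s r_s\phi(w\cdot x_s)$ is affine only when $r=0$. In particular, the functions $\phi(w\cdot x_s)$ are linearly independent, and
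$$\sigma(r)=\sup_w\|\nabla^2\psi_r(w)\|$$
is a norm on $\mathbb R^N$.

## 3 Analysis

### 3.1 Overview

The following count explains the exponents. The proofs are in the appendices.

The most negative eigenvalues of $H$ come from neurons with unusually large backpropagated signals. These signals are Gaussian, so $|\lambda_{\min}|$ has order $\sqrt{\log n/n}$, and about $m=n^{1-\kappa^2}$ eigenvalues lie beyond the fraction $\kappa$ of it. The eigenvalue nearest to $-\lambda$ is then at relative distance about $1/m$, and $T$ amplifies its eigenvector by $m$.

The overlap of that eigenvector with a gradient is only about $n^{-1/2}$. The extra part of the step therefore has length $m/\sqrt n$, which is negligible when $\kappa>1/\sqrt2$. Second derivatives of the output have order $n^{-1/2}$, so the extra part changes the output by $m^2/n^{3/2}$. This is negligible when $\kappa>1/2$.

### 3.2 Main Results

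**Theorem 1 (any depth).** *At initialization, $-\lambda_{\min}(\mathcal H)$ has exact order $\sqrt{\log n/n}$ in probability, and $\mathcal H+\lambda$ has at least $n^{1-\kappa^2-o(1)}$ negative eigenvalues. The first step of (1) satisfies*
$$\|\delta-\delta^{GN}\|\le o_P(1)+n^{1/2-\kappa^2+o(1)},\qquad \mathcal L(\theta_1)\le n^{-1+o(1)}+n^{1-4\kappa^2+o(1)} .$$

The next theorem shows that neither exponent involving $\kappa$ can be improved.

**Theorem 2 (sharpness).** *Let $L=1$ and $\kappa_+<1/\sqrt2$. The first step satisfies*
$$\|\delta\|=n^{1/2-\kappa^2+o(1)},\qquad \mathcal L(\theta_1)=n^{1-4\kappa^2+o(1)} .$$

The initial loss and $\|\delta^{GN}\|$ have order one. For one hidden layer, there are therefore three indefinite regimes:

| Fraction $\kappa$ | First step | Loss after it |
|---|---|---|
| $(1/\sqrt2,\,1)$ | approaches $\delta^{GN}$ | tends to $0$ |
| $(1/2,\,1/\sqrt2)$ | length diverges | tends to $0$ |
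| $(0,\,1/2)$ | length diverges | diverges |

In the first two regimes, all later steps succeed as well. Let
$$\Theta(x,x')=\mathbb E_{w\sim\mathcal N(0,I)}\big[\phi(w\cdot x)\phi(w\cdot x')+\phi'(w\cdot x)\phi'(w\cdot x')\,x\cdot x'\big]$$
be the neural tangent kernel (Jacot et al., 2018). The matrix $\Theta=\Theta(X,X)$ is positive definite by Sec. 2.

**Theorem 3 (convergence).** *Let $L=1$ and $\kappa_->1/2$. There is $c>0$ such that, w.h.p., every step of (1) inverts an indefinite matrix and decreases the loss,*
$$\|r_k\|\le n^{-c2^k}\qquad\text{for all }k\ge1,$$
*and $\theta_k$ converges to a global minimum $\theta_\infty$. For every fixed input $x$,*
$$f_{\theta_\infty}(x)=f_{\theta_0}(x)-\Theta(x,X)\Theta^{-1}r_0+o_P(1).$$

Finally, we treat the method with no damping.

**Theorem 4 (no damping).** *Let $L=1$. Uniformly over all solutions of $\mathcal H\delta=-g$ at initialization,*
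$$\|\delta\|\ge n^{1/2-o(1)},\qquad |g^\top\delta|\le n^{-1/2+o(1)}\|g\|\,\|\delta\| .$$

## 4 Discussion

It is known that $\|H\|$ vanishes with the width (Liu et al., 2020), and that $G$ and $H$ become orthogonal in the sense of traces (Jacot et al., 2020). Neither fact controls $(\mathcal H+\lambda)^{-1}g$ when $-\lambda$ lies inside the spectrum. We are not aware of an earlier guarantee for wide networks in that range. For one hidden layer, the tolerance turns out to be large: the damped Hessian may keep almost $n^{1/2}$ negative eigenvalues before the step changes, and almost $n^{3/4}$ before the loss diverges.

The results have limits. For $L\ge2$ we prove only the upper bounds, and only for the first step. Below $1/2$ we prove that the first step makes the loss diverge with the width, which does not exclude a later recovery. The constants come from the Gaussian tails of the initialization, and the statements are asymptotic for a fixed dataset. Matching lower bounds for deep networks appear to require the local eigenvalue statistics of $H$.

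## A Proof of Thm. 1

We use the Gaussian conditioning technique of Bolthausen (2014), which Yang (2019) applied to neural networks.

**Forward and backward passes.** Put $\chi^{L+1}=(1,\dots,1)$ and
$$b^l=(W^{l+1})^\top\chi^{l+1},\qquad \chi^l=n^{-1/2}\phi'(z^l)\odot b^l,\qquad K^l=(h^l)^\top h^l,\qquad \Sigma^l=(\chi^l)^\top\chi^l .$$
Thus $\nabla_{W^l}f(x_s)=\chi^l_s(h^{l-1}_s)^\top$. We claim that for $1\le l\le L$, the matrices $K^l,\Sigma^l$ converge in probability to positive definite limits, and
$$z^l=\Xi^l(K^{l-1})^{1/2},\qquad b^l=\Gamma^l(\Sigma^{l+1})^{1/2}+h^l\,O_P(1). \tag{3}$$
Here $\Xi^l,\Gamma^l$ are independent standard Gaussian $n\times N$ matrices, and $O_P(1)$ stands for an $N\times N$ matrix.

The formula for $z^l$ follows by conditioning on earlier layers. The law of large numbers gives $K^l\to\mathbb E[\phi(z)\phi(z)^\top]$, where $z$ has the limiting law of a row of $z^l$. This matrix and $\mathbb E[\phi'(z)\phi'(z)^\top]$ are positive definite, by Sec. 2 for $l=1$, and because $z$ has a density for $l\ge2$.

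The formula for $b^L$ holds with no error term. Assume it for $b^l$. Then $\Sigma^l\to(\lim\Sigma^{l+1})\odot\mathbb E[\phi'(z)\phi'(z)^\top]$, which is positive definite by the Schur product theorem. Also $(z^l)^\top\chi^l=O_P(1)$, since $\Gamma^l$ is independent of the forward pass. For $l\geq2$, condition on the forward pass and the later weights. With $h=h^{l-1}$ and $K=K^{l-1}$, we may write
$$W^l=z^lK^{-1}h^\top+\bar W(I-hK^{-1}h^\top),$$
where $\bar W$ is a fresh Gaussian matrix. Therefore
$$b^{l-1}=\bar W^\top\chi^l+hK^{-1}\big[(z^l)^\top\chi^l-h^\top\bar W^\top\chi^l\big].$$
The bracket is $O_P(1)$, which completes the induction.

Consequently, the entries of $z^l,b^l$ are uniformly $O_P(\ell)$, and those of $h^l,\chi^l$ are uniformly $O_P(\ell/\sqrt n)$. Moreover $\|J\|=O_P(1)$ and $JJ^\top\succeq K^L$. Since $r$ is conditionally $\mathcal N(-y,K^L)$, both $\|r\|$ and $1/\|r\|$ are $O_P(1)$.

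**Taylor remainder.** Let $\Delta$ denote the change under a displacement $\delta$ with $\|\delta\|\le\sqrt n$. Since $\|W^l\|=O_P(\sqrt n)$, induction gives $\|\Delta z^l\|+\sqrt n\|\Delta h^l\|\le O_P(1)\|\delta\|$. For each sample, with $z^{L+1}=f$,
$$\begin{aligned}(\chi^{l+1})^\top\Delta z^{l+1}-(\chi^l)^\top\Delta z^l={}&(\chi^{l+1})^\top\Delta W^{l+1}(h^l+\Delta h^l)\\&+(b^l)^\top\big(\Delta h^l-n^{-1/2}\phi'(z^l)\odot\Delta z^l\big).\end{aligned}$$
Summing over $l$ gives, uniformly in such $\delta$,
$$\|\Delta f-J\delta\|\le n^{-1/2+o(1)}\|\delta\|^2. \tag{4}$$

**Neuron coordinates.** Take the orthonormal bases $\bar h^l=h^l(K^l)^{-1/2}$ and $\bar\chi^l=\chi^l(\Sigma^l)^{-1/2}$, with $\bar h^0=I_d$ and $\bar\chi^{L+1}=1$. For a direction $\dot\theta=(\dot W^l)_l$, define
$$F\dot\theta=(\alpha^l,\eta^l)_{l\le L},\qquad \alpha^l=\dot W^l\bar h^{l-1},\qquad \eta^l=(\dot W^{l+1})^\top\bar\chi^{l+1}.$$
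Row $i$ of $\alpha^l$ and of $\eta^l$ belongs to neuron $(l,i)$, and $\|F\|\le\sqrt2$. The map $FF^\top$ is the identity, except that for $2\le l\le L$ it adds $\bar\chi^l(\eta^{l-1})^\top\bar h^{l-1}$ to $\alpha^l$ and $\bar h^{l-1}(\alpha^l)^\top\bar\chi^l$ to $\eta^{l-1}$.

The derivatives of the preactivations are $(\dot z^l)_l=ZF\dot\theta$, where $Z$ is defined by
$$\dot z^l=\alpha^l(\bar h^{l-1})^\top h^{l-1}+n^{-1/2}W^l\big(\phi'(z^{l-1})\odot\dot z^{l-1}\big), \tag{5}$$
with no second term for $l=1$. Differentiating again gives
$$\sqrt n\,\dot\theta^\top H\dot\theta=\sum_{l,i,s}r_s\Big[b^l_{is}\phi''(z^l_{is})(\dot z^l_{is})^2+2\phi'(z^l_{is})\big(\eta^l(\bar\chi^{l+1})^\top\chi^{l+1}\big)_{is}\dot z^l_{is}\Big].$$
Thus
$$\sqrt nH=F^\top AF,\qquad A=Z^\top DZ+Y^\top Z+Z^\top Y .$$
Here $D$ is diagonal with entries $r_sb^l_{is}\phi''(z^l_{is})$, the map $Y$ acts neuron by neuron, and $\|Y\|,\|Z\|=O_P(1)$.

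**Sign symmetry.** Let $\mathcal F$ be generated by all $z^l$ and $b^l$. These are successive linear observations of the weights. Given $\mathcal F$, the matrices
$$\big(I-\bar\chi^l(\bar\chi^l)^\top\big)\,W^l\,\big(I-\bar h^{l-1}(\bar h^{l-1})^\top\big),\qquad 2\le l\le L,$$
are therefore independent projections of standard Gaussian matrices. Complete them with fresh randomness to standard Gaussian matrices $\tilde W^l$, independent of $\mathcal F$. Define $\tilde Z$ and $\tilde A$ by using $\tilde W^l$ in (5), keeping $D$ and $Y$ unchanged.

Call an operator *covariant* if it is built by boundedly many sums and products from the $n^{-1/2}\tilde W^l$, their transposes, and $\mathcal F$-measurable neuron-by-neuron maps of norm at most $n^{o(1)}$. Call a vector *flat* if it is a combination of boundedly many vectors $Op$, with $O$ covariant, $p$ $\mathcal F$-measurable and $\|p\|_\infty\le n^{-1/2+o(1)}$. The coefficients may be any random numbers of size at most $n^{o(1)}$.

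Let $\mathsf S$ multiply the coordinates of each neuron by an independent random sign. The substitution $\tilde W^l\mapsto\mathsf S^l\tilde W^l\mathsf S^{l-1}$ preserves the law given $\mathcal F$, and conjugates every covariant operator by $\mathsf S$.

**Lemma 2.** *Let $Q$ be an operator determined by $\mathcal F$ and $\tilde W$, which this substitution conjugates by $\mathsf S$. For every flat $u$, we have $\|Qu\|\le n^{-1/2+o(1)}\|Q\|_F$.*

*Proof.* It suffices to take $u=Op$. The substitution turns $\|QOp\|$ into $\|QO\mathsf Sp\|$ and leaves $\|QO\|_F$ unchanged. In the average over the signs, cross terms between different neurons vanish, so $\mathbb E_{\mathsf S}\|QO\mathsf Sp\|^2\le C\|p\|_\infty^2\|QO\|_F^2$. Apply Markov's inequality. ∎

The columns of $FJ^\top$ are flat. Dropping layer indices, we have
$$W-\tilde W=(W-\tilde W)\bar h\bar h^\top+\bar\chi\bar\chi^\top(W-\tilde W)(I-\bar h\bar h^\top),$$
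where $W\bar h$ and $W^\top\bar\chi$ are $\mathcal F$-measurable with entries $O_P(\ell)$. Hence $n^{-1/2}(W-\tilde W)$, $Z-\tilde Z$ and $FF^\top-I$ are sums of boundedly many outer products of flat vectors of norm $O_P(1)$.

Any such vector $u$ has $\|Du\|=o_P(\ell)$. To see this, fix $\epsilon>0$. The entries of $D$ with $|b^l_{is}|\le\epsilon\ell$ contribute at most $C\epsilon\ell\|r\|\|u\|$. By (3), w.h.p. there are at most $n^{1-c(\epsilon)}$ other entries, so their contribution tends to zero by Lemma 2.

Put $E=AFF^\top-\tilde A=A(FF^\top-I)+(A-\tilde A)$, and note that
$$Z^\top DZ-\tilde Z^\top D\tilde Z=(Z-\tilde Z)^\top DZ+\tilde Z^\top D(Z-\tilde Z).$$
In $E$ and in $AFJ^\top$, every occurrence of $D$ thus meets a flat vector of norm $O_P(1)$. We conclude that
$$E=U_1U_2^\top,\qquad \|E\|=o_P(\ell),\qquad \|AFJ^\top\|=o_P(\ell), \tag{6}$$
where $U_1$, $U_2$ and $AFJ^\top$ have boundedly many columns, all flat.

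**Lemma 3.** *There is a random $\sigma>0$, with $\sigma^{\pm1}=O_P(1)$, such that $\|\tilde A\|\le(1+o_P(1))\sigma\ell$. For each fixed $\beta\in(0,1)$, the matrix $\tilde A$ has $n^{1-\beta^2+o(1)}$ eigenvalues below $-\beta\sigma\ell$. For $L=1$, $\sigma=\sigma(r)$.*

*Proof.* Let $S$ be the set of neurons whose row of $b^l$ has norm above $\sqrt\ell$, and let $P_S$ project onto their coordinates. This set is $\mathcal F$-measurable and has size $o_P(n)$. Up to $o_P(\ell)$ in norm, $\tilde A$ equals $\tilde Z^\top P_SDP_S\tilde Z$. The nonzero eigenvalues of the latter are those of $\Omega^{1/2}D\Omega^{1/2}$, where $\Omega=P_S\tilde Z\tilde Z^\top P_S$.

By (5), the block of $\tilde Z\tilde Z^\top$ for layer $l$ and samples $s,s'$ has the form $K^{l-1}_{ss'}I+n^{-1}\tilde W^lQ_{ss'}(\tilde W^l)^\top$. A block between layer $l$ and an earlier layer has the form $n^{-1/2}\tilde W^lQ'$. The matrices $Q_{ss'},Q'$ are independent of $\tilde W^l$ and have norm $O_P(1)$.

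On the event that these norms are bounded, test a block against two fixed unit vectors. By the Hanson–Wright inequality and the Gaussian tail bound, the result deviates from its conditional mean by a small $\epsilon$ with probability at most $2e^{-c\epsilon^2n}$. Unit vectors supported on $S$ have a net of size $e^{o(n)}$. Hence, up to $o_P(1)$ in norm, $\Omega$ is block diagonal over neurons, with block
$$\Omega^l=K^{l-1}+\big(n^{-1}\operatorname{tr}Q_{ss'}\big)_{s,s'}$$
in layer $l$. These blocks satisfy $K^{l-1}\preceq\Omega^l=O_P(1)$ and $\Omega^1=K^0$.

By (3) and Weyl's inequality, the eigenvalues of $\tilde A$ are, up to $o_P(\ell)$, zeros together with the eigenvalues of the matrices $\Lambda^l(z^l_i,\Gamma^l_i)$ for $(l,i)\in S$, where
$$\Lambda^l(z,\gamma)=(\Omega^l)^{1/2}\operatorname{diag}\big(r\odot\phi''(z)\odot(\Sigma^{l+1})^{1/2}\gamma\big)(\Omega^l)^{1/2}.$$
Let $\sigma$ be the supremum of $\|\Lambda^l(z,\gamma)\|$ over $l$, over $z$ in the range of $K^{l-1}$, and over $\|\gamma\|\le1$. For $L=1$ this is $\sigma(r)$. For $L\ge2$, the layer $l=L$ gives $\sigma\ge c\|r\|$ w.h.p.

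The upper bounds follow because $\max_{l,i}\|\Gamma^l_i\|=(1+o_P(1))\ell$, and only $n^{1-\beta^2+o(1)}$ rows have $\|\Gamma^l_i\|\ge(\beta-o(1))\ell$.

For the lower bound, fix $\beta<\beta'<\beta''<1$. Since $\Lambda^l$ is linear in $\gamma$, there is a point $(z,\gamma)$ with $\|\gamma\|\le\beta''$ at which some $\Lambda^l$ has an eigenvalue below $-\beta'\sigma$. This persists on a neighborhood of the point, and under small changes of the parameters $(r,\Omega^l,\Sigma^{l+1})_l$. These parameters are tight, so by compactness finitely many fixed neighborhoods suffice. By (3), each contains at least $n^{1-\beta''^2-o(1)}$ of the pairs $(z^l_i,\Gamma^l_i/\ell)$. Let $\beta''\downarrow\beta$. ∎

**The spectrum of $\mathcal H$.** The conditions $FF^\top v=v$, $Zv=\tilde Zv$ and $JF^\top v=0$ define a subspace of bounded codimension. On it, $F^\top$ is an isometry and $\sqrt n\,(F^\top v)^\top\mathcal H(F^\top v)=v^\top\tilde Av$. The lower bound on the eigenvalue count therefore passes from $\tilde A$ to $\sqrt n\mathcal H$.

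Conversely, $\mathcal H\succeq H$, and the nonzero eigenvalues of $\sqrt nH$ are eigenvalues of $\tilde A+E$. These lie within $\|E\|$ of the spectrum of the symmetric matrix $\tilde A$. Hence
$$\sqrt n\,\lambda_{\min}(\mathcal H)=-(1+o_P(1))\,\sigma\ell, \tag{7}$$
and the spectral claims of the theorem follow.

**The step.** Fix $0<\gamma<\kappa_-^2$, and put $m=\lceil n^{1-\gamma}\rceil$ and $\hat\lambda=\sqrt n\lambda$. Let $\Pi$ project onto the eigenvalues of $\tilde A$ strictly below its $(m+1)$-st smallest. Split $R=(\tilde A+\hat\lambda)^{-1}$ into $R_0=R(I-\Pi)$ and $R_1=R\Pi$. Lemma 3, with $\sqrt\gamma<\beta<\kappa_-$, and (7) give $\|R_0\|=O_P(1/\ell)$.

By Lemma 2, $\|\Pi u\|\le n^{-\gamma/2+o(1)}$ for flat $u$. Let $u_j,v_j$ be the coordinates of flat vectors $u,v$ in an eigenbasis of the range of $\Pi$. Lemma 1, with weights $|u_j|$ and $|u_jv_j|$, and Cauchy–Schwarz give
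$$\|R_1u\|\le n^{1/2-\gamma+o(1)},\qquad |v^\top R_1u|\le n^{-\gamma+o(1)}. \tag{8}$$

Direct multiplication shows that $T=I-F^\top(\tilde A+E+\hat\lambda)^{-1}AF$. Let $u$ be a column of $AFJ^\top$. By the Woodbury identity,
$$\xi:=(\tilde A+E+\hat\lambda)^{-1}u=R(u-U_1\nu),\qquad \nu=(I+U_2^\top RU_1)^{-1}U_2^\top Ru .$$
Define $\xi_0,\nu_0$ by the same right-hand sides with $R_0$ in place of $R$. By (6), $\xi_0=(I+R_0E)^{-1}R_0u=o_P(1)$, and
$$(I+U_2^\top R_0U_1)^{-1}=I-U_2^\top(I+R_0E)^{-1}R_0U_1$$
has norm at most $n^{o(1)}$. Then (8) gives $\|\nu-\nu_0\|\le n^{-\gamma+o(1)}$ and $\|\nu\|\le n^{o(1)}$. Hence $\xi=R_1(u-U_1\nu)+o_P(1)$. Applying (8) again,
$$\|TJ^\top-J^\top\|\le o_P(1)+n^{1/2-\gamma+o(1)},\qquad M=JJ^\top+o_P(1).$$
By (2), $\omega=(JJ^\top)^{-1}r+o_P(1)$, and the bound on $\delta-\delta^{GN}$ follows as $\gamma\uparrow\kappa_-^2$. Finally, (2) and (4) give
$$\|r_1\|\le n^{-1/2+o(1)}(1+\|\delta\|^2), \tag{9}$$
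which is the bound on the loss. ∎

## B Proof of Thm. 2

From here on $L=1$. The argument counts resonances, in the manner of localization theory (Anderson, 1958).

**Notation.** Write $f(x)=n^{-1/2}\sum_ia_i\phi(w_i\cdot x)$, $\vartheta_i=(a_i,w_i)$ and $q_i=1+\|\vartheta_i\|$. Let $j(\vartheta)$ be the $(d+1)\times N$ matrix with columns $\big(\phi(w\cdot x_s),\,a\phi'(w\cdot x_s)x_s\big)$. The blocks of $J^\top$ are $n^{-1/2}j_i$, where $j_i=j(\vartheta_i)$. For every $v$,
$$\|j_i\|\le Cq_i,\qquad \|j(\vartheta_i+v)-j_i\|\le Cq_i\|v\|. \tag{10}$$
Let $\rho_i(v)\in\mathbb R^N$ be the first-order Taylor remainder of $(a\phi(w\cdot x_s))_s$ at $\vartheta_i$. By (10),
$$\|\rho_i(v)-\rho_i(v')\|\le Cq_i(\|v\|+\|v'\|)\|v-v'\|. \tag{11}$$
The residual after a step $\delta=(\delta_i)_i$ is $r^+=r+J\delta+n^{-1/2}\sum_i\rho_i(\delta_i)$.

With $\psi=\psi_r/\sigma(r)$, we have
$$H=\frac{\sigma(r)}{\sqrt n}\bigoplus_iB_i,\qquad B_i=\begin{pmatrix}0&\nabla\psi(w_i)^\top\\ \nabla\psi(w_i)&a_i\nabla^2\psi(w_i)\end{pmatrix},\qquad \|B_i\|\le|a_i|+C .$$
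Put $\tau=\sqrt n|\lambda_{\min}(\mathcal H)|/\sigma(r)$ and $t=\sqrt n\lambda/\sigma(r)$. The blocks of $T$ are $T_i=t(B_i+t)^{-1}$, and $\delta_i=-n^{-1/2}T_ij_i\omega$.

Call neuron $i$ *resonant* if $B_i$ has an eigenvalue within distance $1$ of $-t$. Otherwise that distance is some $u>1$, and $t\le u+\|B_i\|$. Since $T_i-I=-B_iT_i/t$, a non-resonant neuron satisfies
$$\|T_i\|\le Cq_i,\qquad \|T_i-I\|\le Cq_i^2/t. \tag{12}$$
Define $V=n^{-1}\sum_{i\text{ resonant}}q_i^2\|T_i\|$. A resonant neuron has $|a_i|\ge t-C$. By Lemma 1, given $\theta$, with probability at least $1-C/\log n$,
$$V\le \frac{C\log^2n}{n}\sum_{i:\,|a_i|\ge\kappa_-\tau-C}q_i^2. \tag{13}$$

W.h.p. the initialization has $\max_iq_i\le\log n$, $\sum_iq_i^4\le Cn$, $\|r_0\|\le\log n$ and $\|JJ^\top-\Theta\|\le n^{-1/4}$. On this event, throughout the ball $\mathbb B=\{\|\theta-\theta_0\|\le n^{1/4}\}$, we have
$$\sum_iq_i^4\le Cn,\qquad \max_iq_i\le2n^{1/4},\qquad JJ^\top=\Theta+o(1),$$
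where the last statement uses (10).

**Lemma 4.** *On this event, uniformly on $\mathbb B$, as $n,t\to\infty$ and $\lambda,V\to0$, we have $\omega=\Theta^{-1}r+o(\|r\|)$ and*
$$\|\delta\|\le C(1+\sqrt nV)\|r\|,\qquad \|r^+\|\le C\lambda\|r\|+C\big(n^{-1/2}\max_iq_i+\sqrt nV^2\big)\|r\|^2 .$$
*A non-resonant neuron moves by at most $Cn^{-1/2}q_i^2\|r\|$.*

*Proof.* By (12), $\|M-JJ^\top\|\le C(1/t+V)$, which gives the claim on $\omega$. The bound for non-resonant neurons also follows from (12), and their squared displacements sum to at most $C\|r\|^2$. The resonant neurons satisfy $\sum_i q_i\|\delta_i\|\le C\sqrt nV\|r\|$. Now use (2), and (11) with $v'=0$. ∎

The blocks $B_i$ are dependent, since all of them involve the initial residual. The next lemma removes this dependence.

**Lemma 5.** *Let $\mathcal E_n(r,\beta)$ be jointly measurable events. Suppose that they depend only on the neurons in a fixed half of the layer, or only on the neurons with $|a_i|>1$. If $P(\mathcal E_n(r,\beta))\to0$ for almost every $(r,\beta)\in\mathbb R^N\times(0,1)$, then $P(\mathcal E_n(r_0,t/\ell))\to0$ at initialization.*

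*Proof.* By (7), $\tau=(1+o_P(1))\ell$. So w.h.p. the conditional density of $t/\ell$ given $\theta_0$ is bounded and supported in $(0,1)$.

Let $I$ consist of the neurons with $|a_i|\le1$, taken from the other half in the first case and from the whole layer in the second. Condition on $I$, on all $w_i$, and on the $a_i$ with $i\notin I$. This determines the events. The remaining $a_i$ are independent truncated Gaussians, so $r_0$ is conditionally log-concave. By Sec. 2, w.h.p. its covariance has all eigenvalues at least $c$. A log-concave density on $\mathbb R^N$ with identity covariance is bounded by a constant depending only on $N$ (Lovász & Vempala, 2007). Hence, for every fixed $b$,
$$P(\mathcal E_n(r_0,t/\ell))\le o(1)+P(\|r_0\|>b)+C\int_0^1\!\!\int_{\|r\|\le b}P(\mathcal E_n(r,\beta))\,dr\,d\beta .$$
Use dominated convergence, and let $b\to\infty$. ∎

**Lemma 6.** *For almost every $(r,w)$, all eigenvalues of $\nabla^2\psi_r(w)$ are simple, and no eigenvector is orthogonal to $\nabla\psi_r(w)$ or to $\nabla\psi_{\Theta^{-1}r}(w)$.*

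*Proof.* Let $S$ be $I$ or $\Theta^{-1}$. Since $S_{ss}>0$, analyticity and Sec. 2 show that almost every $w$ satisfies $\phi''(w\cdot x_s)\ne0$ and $x_s\cdot\nabla\psi_{Se_s}(w)\ne0$ for all $s$. Fix such a $w$, and consider the polynomials
$$P(\mu,r)=\det(\mu-\nabla^2\psi_r),\qquad Q(\mu,r)=\nabla\psi_{Sr}^\top\operatorname{adj}(\mu-\nabla^2\psi_r)\,\nabla\psi_{Sr}.$$
Let $p$ be an irreducible factor of $P$. It is homogeneous and can be taken monic in $\mu$, so the sum of its roots in $\mu$ is a linear form in $r$. This form is positive at $r_s=1/\phi''(w\cdot x_s)$, where $\nabla^2\psi_r=XX^\top\succ0$. It is therefore nonzero at some $e_s$.

Thus $p(\cdot,e_s)$ vanishes at the only nonzero eigenvalue $\mu_s$ of the rank-one matrix $\nabla^2\psi_{e_s}$. But
$$Q(\mu_s,e_s)=\mu_s^{d-1}(x_s\cdot\nabla\psi_{Se_s})^2/\|x_s\|^2\ne0,$$
so $p$ does not divide $Q$. The resultant of $P$ and $Q$ in $\mu$ is consequently a nonzero polynomial in $r$. Off its zero set, $Q$ is nonzero at every eigenvalue. This forces the eigenvalue to be simple, with an eigenvector not orthogonal to $\nabla\psi_{Sr}$. ∎

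**Reduction to an independent sum.** By Thm. 1 and (9), it suffices to prove $\sqrt n\|r_1\|\ge n^{1-2\kappa^2-o(1)}$. At initialization, (7) and (13) give $t/\ell=\kappa+o_P(1)$ and $V\le n^{-\kappa^2+o(1)}$.

For fixed $r\neq0$ and $t=\beta\ell$, define
$$\bar M=\mathbb E\big[j_1^\top T_1j_1\,\mathbf 1\{\text{neuron 1 is non-resonant}\}\big],\qquad \bar\omega=\bar M^{-1}r .$$
By (12), $\bar M\to\Theta$ as $t\to\infty$, uniformly in $r$, and the integrand is bounded by $Cq_1^3$. Apply Chebyshev's inequality and Lemma 5 to each half of the layer. At the actual values of $r$ and $t$, this shows that the non-resonant part of $M$ is within $n^{-1/2+o(1)}$ of $\bar M$. The resonant part has norm at most $CV$. Hence $\|\omega-\bar\omega\|\le n^{-\kappa^2+o(1)}$.

Let $\zeta_i=\rho_i(-n^{-1/2}T_ij_i\bar\omega)$ for resonant neurons, and $\zeta_i=0$ otherwise. By (11) and the estimates in Lemma 4,
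$$\Big\|\sqrt n\,r_1-\sum_i\zeta_i\Big\|\le n^{o(1)}+n^{1-3\kappa^2+o(1)} .$$
This is polynomially smaller than $n^{1-2\kappa^2}$. For large $n$, the sum involves only neurons with $|a_i|>1$. By Lemma 5, it remains to show that
$$\Big\|\sum_i\zeta_i\Big\|\ge n^{1-2\beta^2-o(1)} \tag{14}$$
for fixed $\beta\in(0,1/\sqrt2)$ and almost every fixed $r$. The $\zeta_i$ are now i.i.d.

**A strong resonance.** Fix $\beta<\beta'<\beta''<1/\sqrt2$. Since $\sup_w\|\nabla^2\psi(w)\|=1$, Lemma 6 gives a closed ball $U\subset\mathbb R^d$ and an index $s$ with the following properties. On $U$, the matrix $\nabla^2\psi(w)$ has a simple eigenvalue $\alpha(w)$ with $|\alpha|>\beta/\beta'$. Its unit eigenvector $v(w)$ has inner products with $\nabla\psi$, $\nabla\psi_{\Theta^{-1}r}$ and $x_s$ that are bounded away from zero.

Take $w\in U$ and $a$ within a large constant of $-t/\alpha$. Then $|a|\asymp t$, and $|a|\le\beta'\ell$ for large $n$. The block $B$ is a bounded perturbation of $\operatorname{diag}(0,a\nabla^2\psi)$. It therefore has an eigenvalue $\mu=a\alpha+O(1)$, at distance at least $ct$ from the others, with unit eigenvector $u=(u_0,u')=(0,v)+O(1/t)$. The first row of the eigenvalue equation is $\mu u_0=\nabla\psi\cdot u'$, so $|u_0|\asymp1/t$.

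As $a$ varies in this range, $\mu+t$ is 1-Lipschitz and covers $[-1,1]$. For either sign, the values of $a$ with
$$0<\pm(\mu+t)\le n^{\beta''^2-1}$$
thus have Lebesgue measure at least $n^{\beta''^2-1}$. Their Gaussian density is at least $cn^{-\beta'^2}$. For these values,
$$-n^{-1/2}Tj\bar\omega=\xi u+o(1),\qquad \xi=-\frac{t\,a\,\big(v\cdot\nabla\psi_{\Theta^{-1}r}+o(1)\big)}{\sqrt n\,(\mu+t)},\qquad |\xi|\ge ct^2n^{1/2-\beta''^2}.$$
Choose the sign so that $\xi\,v\cdot x_s>0$. The preactivation $z=w\cdot x_s$ then increases by $\Delta z\asymp|\xi|$, while $|\Delta a|\asymp|\xi|/t$. Coordinate $s$ of the remainder is
$$\Delta a\,[\phi(z+\Delta z)-\phi(z)]+a\,[\phi(z+\Delta z)-\phi(z)-\phi'(z)\Delta z]=\Delta a\,(\Delta z+O(1))+O(t|\xi|).$$
Its magnitude is at least $c\xi^2/t$, which exceeds $h:=n^{1-2\beta''^2}$. We have shown that $nP(|\zeta_{1,s}|>h)\to\infty$.

**No cancellation.** Let $\mathcal Q(Y)=\sup_xP(x\le Y\le x+h)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent real variables satisfy
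$$\mathcal Q\Big(\sum_iY_i\Big)\le C\Big(\sum_i\big(1-\mathcal Q(Y_i)\big)\Big)^{-1/2},$$
with an absolute constant $C$. An interval of length $h$ either misses $0$ or lies in $[-h,h]$. Thus
$$1-\mathcal Q(\zeta_{1,s})\ge\min\{P(\zeta_{1,s}=0),\,P(|\zeta_{1,s}|>h)\},$$
and the first probability tends to one. It follows that $|\sum_i\zeta_{i,s}|>h/2$ w.h.p. Letting $\beta''\downarrow\beta$ proves (14). ∎

## C Proof of Thm. 3

Choose $1/2<\beta<\min(\kappa_-,1/\sqrt2)$, and $\epsilon>0$ with $(1-2\epsilon)\kappa_->\beta$. We work on the event preceding Lemma 4. We may also assume that at most $n^{1-\beta^2}$ neurons initially have $|a_i|\ge\beta\ell$, since this holds w.h.p.

**The damping stays large enough.** The sphere $\{\sigma(r)=1\}$ is compact. Hence there are finitely many balls in $\mathbb R^d$ such that, for each $r$ on this sphere, one of the balls and one sign $\varsigma$ satisfy
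$$\lambda_{\min}(\varsigma\nabla^2\psi_r(w))\le-(1-\epsilon)$$
throughout that ball. W.h.p., for each ball and each sign, we can choose $N+1$ neurons that start with $\varsigma a_i\ge(1-\epsilon)\ell$ and with $w_i$ in the concentric ball of half the radius. Call these boundedly many neurons *witnesses*. Call $\theta\in\mathbb B$ *admissible* if every witness is within $n^{-1/4}$ of its initial position.

At an admissible point with $r\ne0$, at least $N+1$ blocks $B_i$ have an eigenvalue below $-(1-2\epsilon)\ell$. The span of the corresponding eigenvectors contains a nonzero vector of $\ker J$. Therefore
$$\lambda_{\min}(\mathcal H)<0,\qquad \tau\ge(1-2\epsilon)\ell,\qquad \lambda\le\|H\|\le Cn^{-1/4}\|r\|. \tag{15}$$
Since $\kappa_+<1$, the matrix $\mathcal H+\lambda$ has a negative eigenvalue. It also has a positive one when $\|r\|\le\log n$, because $\|G\|\ge c$.

**The first steps.** Suppose that $\theta_k$ is admissible and $\|r_k\|\le\log n$. Every neuron in the sum (13) has $|a_i|\ge\beta\ell+1$. If it has moved by at most $1$, it is one of the $n^{1-\beta^2}$ initially large neurons, and $q_i\le2\log n$. Otherwise $q_i$ is at most $2\log n$ times its displacement. The sum is thus at most $4\log^2n\,(n^{1-\beta^2}+n^{1/2})$.

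With conditional probability $1-o(1)$, we therefore have $V\le Cn^{-\beta^2}\log^4n$. By Lemma 1, the probability that some witness is resonant is at most $C/\tau=o(1)$. Lemma 4 and (15) now give
$$\|\delta\|\le n^{1/2-\beta^2+o(1)}=o(n^{1/4}),\qquad \|r_{k+1}\|\le n^{-c_1}\|r_k\|^2,$$
for any fixed $0<c_1<\min(1/4,\,2\beta^2-1/2)$. The witnesses move by at most $n^{-1/2+o(1)}$. By induction, w.h.p. these bounds hold for the first $k_*=\lceil20/c_1\rceil$ steps. These iterates are admissible, the loss decreases along them, and $\|r_{k_*}\|\le n^{-9}$.

**The remaining steps.** Let $k\ge k_*$, and let $\theta_k$ be admissible. By Lemma 1, the distance from $-\lambda$ to the spectrum of $\mathcal H$ is at least $|\lambda_{\min}(\mathcal H)|/(nk)^2$, except with conditional probability $C/(nk^2)$. These probabilities sum to $O(1/n)$.

By (15), $\|H+\lambda\|\le Cn^{1/4}|\lambda_{\min}(\mathcal H)|$. The identity
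$$\delta=\delta^{GN}-(\mathcal H+\lambda)^{-1}(H+\lambda)\delta^{GN}$$
then gives $\|\delta\|\le n^3k^2\|r_k\|$. Since $J^\top(r+J\delta)=-(H+\lambda)\delta$, inequalities (11) and (15) yield
$$\|r_{k+1}\|\le Cn^{-1/4}\big(\|r_k\|\|\delta\|+\|\delta\|^2\big)\le n^6k^4\|r_k\|^2 .$$
Put $p_k=n^7k^4\|r_k\|$. For large $n$, we obtain
$$p_{k_*}\le1/n,\qquad p_{k+1}\le p_k^2,\qquad \|\delta\|\le n^{-4}p_k .$$
By induction, all later iterates are admissible, the loss decreases, and $p_k\le n^{-2^{k-k_*}}$. These steps have total length $O(n^{-5})$. This proves convergence and the stated rate.

**Predictions.** For a fixed input $x$, append its column to $j$. The estimate of $M$ in Lemma 4 then also gives $\nabla f(x)^\top TJ^\top=\Theta(x,X)+o_P(1)$ during the first $k_*$ steps, and the remainder bound is unchanged. Each of these steps changes $f(x)$ by $-\Theta(x,X)\Theta^{-1}r_k+o_P(1)$, and $r_k=o_P(1)$ for $k\ge1$. The later steps contribute $o_P(1)$, since $\nabla f(x)$ is bounded on $\mathbb B$. ∎

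## D Proof of Thm. 4

We have $\det B=-a^{d-1}\nabla\psi^\top\operatorname{adj}(\nabla^2\psi)\nabla\psi$. For almost every $w$, the set of $r$ with $\nabla^2\psi_r(w)\succ0$ is open and nonempty, and contains points with $\nabla\psi_r(w)\ne0$. The polynomial $\nabla\psi_r^\top\operatorname{adj}(\nabla^2\psi_r)\nabla\psi_r$ in $r$ is therefore nonzero. So for almost every fixed $r$, all $B_i$ are almost surely invertible. Put $Y_i=B_i^{-1}j_i$.

Let $S=\operatorname{diag}(-1,I_d)$. Changing the sign of $a_i$ sends $B_i$ to $-SB_iS$ and $j_i$ to $-Sj_i$. It thus changes the sign of $j_i^\top Y_i$ and preserves $Y_i^\top Y_i$.

For a half $I$ of the layer, let $\Omega=\sum_{i\in I}Y_i^\top Y_i$, and take $\Omega^{-1/2}$ on the range of $\Omega$. Averaging over the signs of the $a_i$,
$$\mathbb E\Big\|\sum_{i\in I}j_i^\top Y_i\Omega^{-1/2}\Big\|_F^2=\sum_{i\in I}\|j_i^\top Y_i\Omega^{-1/2}\|_F^2\le N\max_{i\in I}\|j_i\|^2 .$$
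Every $Y_i$ with $i\in I$ vanishes on $\ker\Omega$. By Markov's inequality, simultaneously for all $\nu\in\mathbb R^N$,
$$\Big\|\sum_{i\in I}j_i^\top Y_i\nu\Big\|\le n^{o(1)}\Big(\sum_{i\in I}\|Y_i\nu\|^2\Big)^{1/2}.$$
Lemma 5 transfers this bound, and the invertibility of the blocks, to $r=r_0$ for both halves.

Now let $\mathcal H\delta=-g$, and put $e=r+J\delta$. Then $H\delta=-J^\top e$, so $\delta_i=Y_i\nu$ with $\nu=-e/\sigma(r)$. Adding the two halves gives $\|J\delta\|\le n^{-1/2+o(1)}\|\delta\|$. Also $\|e\|\le C\|H\delta\|\le n^{-1/2+o(1)}\|\delta\|$.

Since $r=e-J\delta$ and $1/\|r\|=O_P(1)$, we get $\|\delta\|\ge n^{1/2-o(1)}$. Finally, $|g^\top\delta|=|r^\top J\delta|\le C\|g\|\|J\delta\|$, which gives the second claim. ∎
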